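\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\mbf}{\mathbf}
\newcommand{\mcl}{\mathcal}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cl}{C^{\mathrm{lin}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Minimum Cost Multicast with Packets of Finite Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nodes of a directed acyclic graph with integer link capacities observe linear combinations of the packets of a file, and $k$ clients must recover the file, without error, at minimum linear cost. The optimal rates can be computed in polynomial time, but they may be fractional. We ask how the problem depends on the number $n$ of symbols of $\F_q$ in a packet.
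1)~Attaining the optimal cost can require $n$ to be exponential in the number of links $|\mcl{E}|$, even with two uncoded packets, two clients and nonlinear codes.
2)~Nevertheless, if $q>k$ and the algorithm may choose $n$, the encoders of an exactly optimal code can be found, in compressed form, in deterministic polynomial time.
3)~If $n$ is prescribed, there is a threshold near $n=|\mcl{E}|$. For $q>k$, a linear code within a factor $\min\{k,1+|\mcl{E}|/n\}$ of the optimum can be found in time polynomial in $n$ and the input size. For every fixed $k\geq 2$, approximating the least cost within $k-\epsilon$ is NP-hard. This holds for linear codes when $n=\Theta(|\mcl{E}|^{\beta})$, for any rational $0<\beta<1$, and for arbitrary codes when $n$ is constant.
It follows that, unless $\mathrm{P}=\mathrm{NP}$, the trivial approximation ratio for the rooted directed Steiner connectivity problem is optimal for every fixed number of terminals.
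\end{abstract}

\section{Introduction}\label{sec:intro}
In the multisource multicast problem of Milosavljevic \emph{et al.}~\cite{MPEGR}, information about a file is scattered over the nodes of a network, and several clients want the whole file. A solution consists of a rate for each link and a code that operates at these rates. A linear code can use a fractional rate only if the packets are long enough to be divided accordingly. The following example illustrates the issue.

\begin{figure}[h]
\[
\begin{array}{ccccccccc}
 & & b_1 & & b_2 & & b_3 & & \\
 & & \downarrow & & \downarrow & & \downarrow & & \\
a_1 & \to & \oplus & \to & \oplus & \to & \oplus & \to & t_1\\
 & & \downarrow & & \downarrow & & \downarrow & & \\
a_2 & \to & \oplus & \to & \oplus & \to & \oplus & \to & t_1\\
 & & \downarrow & & \downarrow & & \downarrow & & \\
a_3 & \to & \oplus & \to & \oplus & \to & \oplus & \to & t_1\\
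 & & \downarrow & & \downarrow & & \downarrow & & \\
 & & t_2 & & t_2 & & t_2 & &
\end{array}
\]
\caption{Each cell $\oplus$ contains one link, whose content is passed both to the right and downwards. In addition, client $t_1$ receives $b$ directly, and client $t_2$ receives $a$ directly.}\label{fig:grid}
\end{figure}

A file has two packets $a,b\in\F_q^n$, stored at different nodes. In Figure~\ref{fig:grid}, the thirds of $a$ enter the rows of a grid, the thirds of $b$ enter its columns, and every cell forwards the sum of its two inputs. Each client undoes the additions with the help of the packet that it receives directly. Thus every symbol sent through a cell serves both clients. This is the case $D=1$ of the network of Section~\ref{sec:length}. We show there that the scheme is optimal and that, for prime $q$, no code matches its cost unless $3$ divides $n$.

For linearly correlated sources, \cite{MPEGR} computes the optimal rates and then obtains a code by matrix completion. The second step handles the transmitted symbols individually. This is harmless in the example of~\cite{MPEGR}, where the optimal rates are integers. We ask how long the packets must be in general, whether an optimal code can still be found in polynomial time, and what can be done when the packet length is not ours to choose.

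For a single source, Lun \emph{et al.}~\cite{Lun} formulated minimum cost multicast as a linear program, and gave an example whose optimum is attained by a code of length two. Jaggi \emph{et al.}~\cite{Jaggi} construct multicast codes in polynomial time, and handle large capacities by giving up an $\epsilon$ fraction of the rate. In data exchange over a fully connected broadcast network, splitting packets saves at most one transmission~\cite{CW}. For non-multicast demands, on the other hand, extremely large alphabets may be necessary~\cite{LL}. Cui and Ho~\cite{CuiHo} studied the NP-hard problem of minimum cost multicast with integer rates, and gave a $k$-approximation for $k$ clients. With unit capacities, their problem is the rooted directed Steiner connectivity problem. It is APX-hard for two terminals~\cite{CLNV}. The best lower bounds that we know in terms of the number $k$ of terminals are due to Liao \emph{et al.}~\cite{LCLZ}: $\Omega(k/\log k)$ if $\mathrm{NP}\neq\mathrm{ZPP}$, and $\Omega(k)$ under the Strongish Planted Clique Hypothesis.

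Our results, all for integer capacities and zero-error decoding, are the following.
\begin{itemize}
\item For fixed $k\geq2$ and fixed $q>k$, the shortest packets that attain the optimal cost have length $2^{\Theta(|\mcl{E}|)}$ in the worst case. The lower bound holds for nonlinear codes, with two uncoded packets, two clients, and unit costs and capacities (Section~\ref{sec:length}).
\item An optimal code therefore cannot always be listed symbol by symbol in polynomial time. For $q>k$, we give a deterministic polynomial time algorithm that chooses $n$ and describes the encoders of an exactly optimal code (Section~\ref{sec:code}).
\item For prescribed $n$ and every fixed $k\geq 2$, the ratio $k-\epsilon$ is NP-hard to achieve. For linear codes this persists up to $n=\Theta(|\mcl{E}|^\beta)$, for every rational $0<\beta<1$, whereas $n\geq|\mcl{E}|/\epsilon$ allows the ratio $1+\epsilon$ if $q>k$. For constant $n$ the hardness extends to nonlinear codes. For each fixed $k$, the reduction improves both bounds of~\cite{LCLZ} to $k-\epsilon$, assuming only $\mathrm{P}\neq\mathrm{NP}$ (Section~\ref{sec:given}).
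\end{itemize}

\section{System Model and Preliminaries}\label{sec:model}
We use the finite linear source model of~\cite{MPEGR}. The network is a directed acyclic graph $G=(\mcl{V},\mcl{E})$. The file $\mbf{W}$ consists of $N$ independent packets, each uniform on $\F_q^n$. Node $v$ observes $\mbf{A}_v\mbf{W}$, where $\mbf{A}_v$ is a matrix over $\F_q$ with $N$ columns. A node whose matrix has no rows is a \emph{relay}. The clients $\mcl{T}=\{t_1,\ldots,t_k\}$ are sinks and observe nothing. Link $e$ has a rational cost $\alpha_e>0$ and an integer capacity $c_e$, measured in packets. We may assume that $c_e\leq N$.

\begin{definition}
An \emph{$n$-code} assigns to each link $e$ a message $F_e$, which is a function of the observation and the incoming messages of the tail of $e$. The messages entering each client must determine $\mbf{W}$, and the rates must satisfy
\begin{align}
R_e\triangleq\frac{H(F_e)}{n\log q}\leq c_e,\quad\forall e\in\mcl{E}.
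\end{align}
The cost of the code is $\sum_e\alpha_eR_e$. We write $C_n$ for the least cost of an $n$-code, and $\Cl_n$ for the least cost of an $\F_q$-linear one.
\end{definition}

The rates of a linear code are multiples of $1/n$. Those of a nonlinear code need not be, since it is charged only for entropy.

For $\mcl{S}\subseteq\mcl{V}$, let $\rho(\mcl{S})$ be the rank of the rows observed in $\mcl{S}$, and let $\Delta^+\mcl{S}$ be the set of links leaving $\mcl{S}$. We write $R(\cdot)$ for sums of rates. Let $\mcl{R}$ be the set of vectors $\mbf{0}\leq\mbf{R}\leq\mbf{c}$ such that
\begin{align}
R(\Delta^+\mcl{S})\geq N-\rho(\mcl{V}\setminus\mcl{S}) \label{eq:cut}
\end{align}
for all $t\in\mcl{T}$ and $\mcl{S}\subseteq\mcl{V}\setminus\{t\}$. We assume that $\mcl{R}\neq\emptyset$, and put
\begin{align}
C^*=\min_{\mbf{R}\in\mcl{R}}\sum_e\alpha_eR_e .
\end{align}
If a set of links meets all paths from $\mcl{S}$ to $t$, then the messages on these links and the observations outside $\mcl{S}$ determine everything that $t$ receives. Hence the rates of every code satisfy~\eqref{eq:cut}, and $C^*\leq C_n\leq\Cl_n$.

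A \emph{flow for client $t$} is a vector $\mbf{f}\geq\mbf{0}$ on $\mcl{E}$ whose net outflow $\partial f$ lies in the base polyhedron of $\rho$ on $\mcl{V}\setminus\{t\}$. That is, $\partial f(\mcl{S})\leq\rho(\mcl{S})$ for all $\mcl{S}\subseteq\mcl{V}\setminus\{t\}$, and $\partial f(\mcl{V}\setminus\{t\})=N$. Equivalently, $\partial f(v)$ is the sum of $y_j$ over the rows $j$ observed at $v$, where $\mbf{y}$ is a convex combination of indicator vectors of sets of rows that are bases of $\F_q^N$.

The following facts are known. The first two are standard properties of submodular flows~\cite{Fuji}. The third is the construction of~\cite{MPEGR}, which rests on~\cite{KM,HKM}, applied with $nR_e$ parallel copies of each link $e$.

\begin{lemma}\label{lm:known}
(a) A vector $\mbf{0}\leq\mbf{R}\leq\mbf{c}$ lies in $\mcl{R}$ if and only if every client $t$ has a flow $\mbf{f}^t\leq\mbf{R}$.

(b) Among the flows $\mbf{f}^t\leq\mbf{c}$ of minimum cost there is an integral one, and it can be found in polynomial time.

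(c) If $q>k$, $\mbf{R}\in\mcl{R}$ and $n\mbf{R}$ is integral, then a linear $n$-code that sends $nR_e$ symbols on each link $e$ can be found in time polynomial in $n$ and the input size.
\end{lemma}

By part (a), $C^*$ is the value of the program with one flow per client in~\cite[Sec.~V-B]{MPEGR}.

\section{Packet Length of an Optimal Code}\label{sec:length}
For a single client, Lemma~\ref{lm:known} gives $C_1=C^*$, so packets never have to be divided. For several clients we have the following bound.

\begin{lemma}\label{lm:upper}
If $q>k$, then $\Cl_n=C^*$ for some $n\leq3^{k|\mcl{E}|}$.
\end{lemma}
\begin{proof}
Consider the polytope of tuples $(\mbf{R},(\mbf{f}^t)_{t\in\mcl{T}})$ in which $\mbf{f}^t$ is a flow for $t$ and $\mbf{f}^t\leq\mbf{R}\leq\mbf{c}$. Take an optimal vertex. For each $t$, the sets with $\partial f^t(\mcl{S})=\rho(\mcl{S})$ are closed under union and intersection, so their indicator vectors are spanned by those of a chain. Taking differences along the chain, we replace these constraints by equations that prescribe integer values of $\partial f^t$ on disjoint sets. Each variable $f^t_e$ occurs in at most two of them.

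The other tight constraints have the form $f^t_e=0$, $f^t_e=R_e$ or $R_e=c_e$. So the vertex solves a nonsingular system with entries in $\{0,\pm1\}$ and an integer right-hand side. The column of $f_e^t$ has at most $4$ nonzero entries, and that of $R_e$ has at most $k+1$. By Hadamard's inequality, the absolute value $n$ of the determinant is at most $2^{k|\mcl{E}|}(k+1)^{|\mcl{E}|/2}\leq3^{k|\mcl{E}|}$. Since $n\mbf{R}$ is integral, Lemma~\ref{lm:known}(c) applies.
\end{proof}

We now show that exponential length is necessary. Itai~\cite{Itai} encoded linear equations by two commodities that compete for capacity. Flows to different clients do not compete, so we enforce the equations through the cost.

Fix an integer $D\geq1$ and write
\[
D=\sum_{h=0}^d m_h2^h,
\]
where $m_h\in\{2,3\}$ for $h<d$ and $m_d\in\{1,2,3\}$. This is possible: if $D>3$, take $m_0=2+(D\bmod2)$ and continue with $(D-m_0)/2$. Let $\mcl{J}=\{(h,i):0\leq h\leq d,\ 1\leq i\leq m_h\}$, and give $(h,i)$ the weight $2^h$. We define three lists of pairs $(A,B)$ of subsets of $\mcl{J}$.
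\begin{enumerate}
\item $\mcl{L}_1$ consists of the pairs $(\{j\},\{j\})$, $j\in\mcl{J}$.
\item $\mcl{L}_2$ consists of the pairs $(\{(h,i)\},\{(h,i+1)\})$, where $m_h+1$ is read as $1$.
\item $\mcl{L}_3$ consists of the pairs $(\{(h,1),(h,2)\},\{(h+1,1)\})$, $h<d$, and one more pair that collects the elements left over on each side.
\end{enumerate}
In each list the sets $A$ partition $\mcl{J}$, the sets $B$ partition $\mcl{J}$, and the two sets of a pair have equal weight.

The network $G_D$ has a node $s_1$ that observes $a$, a node $s_2$ that observes $b$, and links $(s_1,t_2)$ and $(s_2,t_1)$. For each column $x\in\{1,2,3\}$, row $y\in\{1,2,3\}$ and $j\in\mcl{J}$, it has a \emph{cell link} $e(x,y,j)$ between two new relays. Below, a link into a cell link ends at its tail, and a link out of a cell link starts at its head.
\begin{itemize}
\item For all $y$ and $j$, four \emph{horizontal} links connect $s_1$, $e(1,y,j)$, $e(2,y,j)$, $e(3,y,j)$ and $t_1$ in this order.
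\item For all $x$ and $j$, \emph{vertical} links lead from $s_2$ into $e(x,1,j)$ and from $e(x,3,j)$ to $t_2$. For all $x$, $y\in\{1,2\}$ and $(A,B)\in\mcl{L}_x$, a new relay, called a \emph{junction}, has vertical links from $e(x,y,j)$, $j\in A$, and into $e(x,y+1,j)$, $j\in B$.
\end{itemize}
All costs and capacities are $1$. The network is acyclic, and it has $39|\mcl{J}|+2\leq117\log_2D+119$ links.

\begin{theorem}\label{th:length}
Let $q$ be prime. In $G_D$ we have $C^*=15$, and $C_n=C^*$ if and only if $3D$ divides $n$.
\end{theorem}
\begin{proof}
Each of the following eleven sets meets all $s_1$--$t_1$ paths or all $s_2$--$t_2$ paths:
\begin{itemize}
\item the cell links of one column (three sets);
\item the horizontal links entering one column (three sets);
\item the vertical links entering one row (three sets);
\item the vertical links leaving row $1$, or row $2$ (two sets).
\end{itemize}
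By~\eqref{eq:cut}, each has total rate at least $1$. The links entering each client have total rate at least $2$. These thirteen sets are disjoint, so $C^*\geq15$.

Suppose that $3D$ divides $n$. Let $e(x,y,(h,i))$ carry $2^hn/(3D)$ symbols, and let $Y_{x,y}\in\F_q^{n/3}$ be the concatenation of the messages in cell $(x,y)$. Since paired sets have equal weight, the junctions of column $x$ can forward their inputs according to a permutation matrix $\Pi_x$. Let $Y_{0,y}$ and $Y_{x,0}$ be the thirds of $a$ and of $b$, respectively, and set
\begin{align}
Y_{x,y}=Y_{x-1,y}+\Pi_xY_{x,y-1}. \label{eq:grid}
\end{align}
Client $t_1$ receives $b$ and column $3$, and solves~\eqref{eq:grid} for columns $2,1,0$ in turn. Client $t_2$ receives $a$ and row $3$, and solves for rows $2,1,0$. The code sends $15n$ symbols in total, so $C_n=C^*=15$.

Conversely, consider any $n$-code of cost $15$. The cell links of each column have total rate exactly $1$. Those of each row meet all $s_2$--$t_2$ paths, so they have total rate at least $1$, and hence exactly $1$.

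By~\eqref{eq:cut} and the max-flow min-cut theorem, there is a unit $s_1$--$t_1$ flow bounded by $\mbf{R}$. Each of its paths uses a cell link in every column, and a path through a junction uses two in the same column. So this flow avoids the junctions and saturates all cell links. Therefore $R_{e(x,y,j)}$ does not depend on $x$. In the same way, a unit $s_2$--$t_2$ flow avoids the horizontal links and saturates all cell links. This gives
\[
\sum_{j\in A}R_{e(x,y,j)}=\sum_{j\in B}R_{e(x,y+1,j)},\quad\forall(A,B)\in\mcl{L}_x.
\]
By $\mcl{L}_1$, the rate $R_{e(x,y,j)}=z_j$ depends only on $j$. By $\mcl{L}_2$ and $\mcl{L}_3$, we have $z_{(h,i)}=2^hz_{(0,1)}$. Since $3\sum_jz_j=1$, we obtain $z_{(0,1)}=1/(3D)$.

It remains to show that this rate is a multiple of $1/n$. Let $Y$ be the tuple of messages on the cell links $e$ of column $1$. As $(Y,b)$ determines $a$,
\[
n\log q=\sum_eH(F_e)\geq H(Y)\geq H(Y|b)\geq n\log q .
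\]
Thus the components of $Y$ are independent, and $Y$ is independent of $b$. For fixed $b$ the map $a\mapsto Y$ is injective, so $Y$ is uniform on a set of size $q^n$. By independence, each component is uniform on its support, and the sizes of the supports multiply to $q^n$. Each size is therefore a power of the prime $q$, and $nz_{(0,1)}$ is an integer.
\end{proof}

If $q=p^s$ with $p$ prime, an uncoded packet consists of $sn$ symbols of $\F_p$, and the condition becomes $3D\mid sn$. Further clients can be added by linking each of them directly to $s_1$ and $s_2$. With Lemma~\ref{lm:upper}, the worst-case length is thus $2^{\Theta(|\mcl{E}|)}$ for fixed $q>k\geq2$.

\section{Deterministic Construction of an Optimal Code}\label{sec:code}
By Theorem~\ref{th:length}, reaching $C^*$ through Lemma~\ref{lm:known}(c) may involve matrices of exponential size. We avoid matrix completion by interpolating between $k$ routing schemes, each of which moves long intervals of symbols. Certifying a transfer determinant by a routing is a standard argument of algebraic network coding~\cite{KM}. Codes built from shifts and additions are studied in~\cite{Tang}.

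\begin{theorem}\label{th:code}
Let $q>k$. A deterministic polynomial time algorithm outputs an integer $n$, in binary, and a description of the encoders of a linear $n$-code of cost $C^*$. Each transmitted symbol is a combination of at most $2k^2$ symbols available at the sending node. These symbols and their coefficients can be computed in polynomial time from the link and the position of the transmitted symbol.
\end{theorem}
\begin{proof}
\emph{Rates.} Compute an optimal rational $\mbf{R}$, with flows $\mbf{f}^t\leq\mbf{R}$ and the corresponding row weights $\mbf{y}^t$. Write each $\mbf{y}^t$ as a convex combination $\sum_u\mu_u\mbf{1}_{B_u}$ of polynomially many bases. Both steps take polynomial time, because matroid base polytopes admit polynomial time separation~\cite{GLS}. Decompose $\mbf{f}^t$ into polynomially many weighted paths to $t$, each assigned to a row observed at its first node, so that the paths of row $j$ have total weight $y^t_j$. Let $n_0$ be a common denominator of all rates, coefficients $\mu_u$ and path weights. It has polynomially many digits.

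\emph{A single client.} Divide each packet into $n_0$ slots, and give link $e$ a total of $n_0R_e$ slots. Fix $t$, and partition the $n_0$ positions into intervals $I_u$ of lengths $n_0\mu_u$. Row $j$ is to deliver its slots in the intervals $I_u$ with $j\in B_u$. There are $n_0y^t_j$ such slots. We distribute them, in order, among the paths of row $j$ according to their weights.

This produces polynomially many pieces, each an interval of slots that travels along one path. On each link, give the pieces that use it disjoint intervals of slots. They fit because $\mbf{f}^t\leq\mbf{R}$. Unused slots carry zero. With $\mbf{F}$ the vector of all link slots and $\mbf{X}$ that of all observed slots, this routing has the form
\[
\mbf{F}=\mbf{\Gamma}_t\mbf{F}+\mbf{\Lambda}_t\mbf{X},
\]
where each slot copies at most one slot available at the tail of its link. In every position, client $t$ receives a basis of rows.

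\emph{Several clients.} Choose distinct elements $\xi_t\in\F_q$, $t\in\mcl{T}$. Let $\lambda_t(z)$ be the polynomial of degree less than $k$ that equals $1$ at $\xi_t$ and $0$ at the other chosen elements. Consider the code over $\F_q[z]$ given by
\begin{align}
\mbf{F}=\sum_{t\in\mcl{T}}\lambda_t(z)\left(\mbf{\Gamma}_t\mbf{F}+\mbf{\Lambda}_t\mbf{X}\right). \label{eq:code}
\end{align}
Let $\mbf{M}_t(z)$ be its transfer matrix from the $n_0N$ slots of the file to the $n_0N$ slots that client $t$ reads in its own routing. As $G$ is acyclic, the entries are polynomials of degree at most $(k-1)|\mcl{E}|$. At $z=\xi_t$ the code is the routing for $t$, so $\mbf{M}_t(\xi_t)$ is invertible. Hence $\det\mbf{M}_t(z)$ is a nonzero polynomial of degree less than $d_0=k|\mcl{E}|n_0N$.

\emph{The slot alphabet.} If $q$ is odd, let $r=2$, $L=2^u$ and $\Phi=z^L+1$. If $q$ is even, let $r=3$, $L=2\cdot3^u$ and $\Phi=z^L+z^{L/2}+1$. In both cases choose the least $u$ with $L\geq q^2d_0$.

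Every root of $\Phi$ has multiplicative order $r^{u+1}\geq L$. If $\Phi$ has an irreducible factor of degree $d$, then $r^{u+1}$ divides $q^d-1$, and so divides $q^{2d}-1$. Let $v_r$ denote the exponent of $r$ in an integer. Since $8\mid q^2-1$ in the first case and $3\mid q^2-1$ in the second, the lifting-the-exponent identity gives
\[
v_r(q^{2d}-1)=v_r(q^2-1)+v_r(d).
\]
Therefore $L\leq(q^2-1)d$, and $d>d_0$. It follows that every $\det\mbf{M}_t(z)$ is coprime to $\Phi$, and is a unit of the ring $\F_q[z]/(\Phi)$.

Let each slot hold one element of this ring, which is $L$ symbols, and put $n=n_0L$. Then~\eqref{eq:code} is a linear $n$-code that every client can decode. It sends $nR_e$ symbols on link $e$, so its cost is $C^*$. Its description consists of the endpoints of the intervals, the polynomials $\lambda_t$ and the number $u$. No determinant is ever computed.

Finally, a slot receives at most $k$ contributions, each multiplied by a polynomial of degree less than $k\leq L/2$. For $i<k$ and a ring element $g$, each coefficient of $z^ig\bmod\Phi$ involves at most two coefficients of $g$, at explicitly known positions. This proves the remaining claims.
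\end{proof}

The time bound concerns the encoders. Client $t$ decodes by inverting $\mbf{M}_t$, which takes time polynomial in $n$ and the input size.

\section{Finding a Code for a Prescribed Packet Length}\label{sec:given}

\subsection{Deterministic Algorithm}
Suppose now that $n$ is given. The factor $k$ below comes from serving each client separately, and is the ratio obtained in~\cite{CuiHo}. The other factor comes from rounding.

\begin{lemma}\label{lm:round}
If $q>k$, a linear $n$-code of cost at most $\min\{k,1+|\mcl{E}|/n\}\,C^*$ can be found in time polynomial in $n$ and the input size.
\end{lemma}
\begin{proof}
Each flow from Lemma~\ref{lm:known}(b) costs at most $C^*$. Their coordinatewise maximum is an integral vector in $\mcl{R}$ of cost at most $kC^*$.

Next, let $\mbf{R}$ be optimal, put $\eta=|\mcl{E}|/n$, and define
\[
R'_e=\min\{c_e,\lfloor(1+\eta)nR_e\rfloor/n\}.
\]
Consider a constraint~\eqref{eq:cut}. Subtract from its right side the capacities of its links with $R'_e=c_e$, and call the resulting integer $g$. If $g\leq0$, then $\mbf{R}'$ satisfies the constraint. If $g\geq1$, the other links of the cut have total rate at least $g$ under $\mbf{R}$, and so at least $(1+\eta)g-\eta\geq g$ under $\mbf{R}'$. Thus $\mbf{R}'\in\mcl{R}$, and it costs at most $(1+\eta)C^*$. Apply Lemma~\ref{lm:known}(c) to the cheaper of the two vectors.
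\end{proof}

For shorter packets, the factor $k$ cannot be improved.

\begin{theorem}\label{th:hard}
Fix $k\geq2$, $q$ and $0<\epsilon<1$. Consider instances with $k$ clients and unit capacities, in which each node observes at most one packet, uncoded.

(a) For every fixed $n$, it is NP-hard to approximate $C_n$, and likewise $\Cl_n$, within a factor $k-\epsilon$, even with unit costs.

(b) For every fixed rational $0<\beta<1$, it is NP-hard to approximate $\Cl_n$ within a factor $k-\epsilon$ on instances with $n=\Theta(|\mcl{E}|^\beta)$.
\end{theorem}

The proof has three steps. We show that it is hard to find overlapping paths in $k$ graphs with a common set of arc labels. We then build a network in which each client is confined to its own graph. Finally, we show that short packets do not allow enough mixing of paths to create overlap.

\subsection{Overlapping Paths}
An \emph{$\ell$-graph on $\Omega$} is an acyclic directed multigraph, with an origin and a terminus, whose arcs are labeled bijectively by $\Omega$. Every vertex lies on a path from the origin to the terminus, and all such paths have $\ell$ arcs. We call these paths \emph{routes}, and identify a route with its set of labels.

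For such graphs $K$ and $H$, let $K\otimes H$ be obtained by replacing each arc $\omega$ of $K$ with a copy of $H$, in which the arc $\omega'$ gets the label $(\omega,\omega')$. Route lengths multiply under this product. Amplifying a gap by substitution follows the approach used for longest paths in~\cite{KMR}.

\begin{lemma}\label{lm:paths}
Fix $k\geq2$ and $\delta>0$. Given $\ell$-graphs $H_1,\ldots,H_k$ on one label set, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item[] \textsc{Yes}: some set $P$ is a route of every $H_i$.
\item[] \textsc{No}: $|P\cap Q|\leq\delta\ell$ whenever $P$ is a route of $H_i$, $Q$ is a route of $H_j$, and $i\neq j$.
\end{itemize}
\end{lemma}
\begin{proof}
Petrank~\cite{Petrank} proved the following for some constant $\gamma>0$. Given a set of triples in $X\times Y\times Z$, where $|X|=|Y|=|Z|=\nu$, it is NP-hard to tell whether the largest number of pairwise disjoint triples is $\nu$ or at most $(1-\gamma)\nu$. We may assume that every element lies in a triple.

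Create two labels $\tau_Y$ and $\tau_Z$ for each triple $\tau$. The graph $H^0$ is a series of stages, one for each $x\in X$. The stage of $x$ consists of parallel two-arc paths labeled $\tau_Y,\tau_Z$, one for each $\tau\ni x$. The graph $H^1$ is also a series of stages. For each $y\in Y$ it has a stage of parallel arcs $\tau_Y$, $\tau\ni y$, and for each $z\in Z$ a stage of parallel arcs $\tau_Z$, $\tau\ni z$. Both are $2\nu$-graphs.

A set of $\nu$ disjoint triples gives a common route. Conversely, let $P$ and $Q$ be routes of $H^0$ and $H^1$. The route $P$ selects $\nu$ triples, and those with both labels in $Q$ are pairwise disjoint. So in the negative case $|P\cap Q|\leq\nu+(1-\gamma)\nu=2\nu\theta$, where $\theta=1-\gamma/2$.

Let $\mathrm{ov}(K,K')$ be the largest fraction of its labels that a route of $K$ shares with a route of $K'$. A route of $K\otimes H$ consists of a route of $K$ and a route of $H$ for each of its arcs. Hence
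\[
\mathrm{ov}(K\otimes H,K'\otimes H')\leq\mathrm{ov}(K,K')\,\mathrm{ov}(H,H').
\]
Choose a constant $r$ with $\theta^r\leq\delta$. Let $H_i$ be a product of $kr$ factors, arranged in $k$ groups of $r$. The factors of group $i$ equal $H^1$, and all others equal $H^0$. These graphs have polynomial size and the same labels. In the positive case, the Cartesian power of a common route is a route of every $H_i$. In the negative case, $\mathrm{ov}(H_i,H_j)\leq\theta^r$ for $i\neq j$.
\end{proof}

\subsection{From Paths to a Network}
Let $G_1,\ldots,G_k$ be $L$-graphs on $\Omega$. We build a network with unit capacities as follows.
\begin{enumerate}
\item For each vertex $v$ of $G_i$ other than the terminus, a node $s_{i,v}$ observes its own packet $W_{i,v}$. It has a direct link to every client except $t_i$.
\item For each vertex $v$ of $G_i$ other than the origin, a relay $r_{i,v}$ has a link to $t_i$. There is a link $(s_{i,v},r_{i,v})$ whenever both nodes exist.
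\item For each $\omega\in\Omega$ there is a \emph{shared link} $(x_\omega,y_\omega)$ between two new relays. If $\omega$ labels the arc $(v,w)$ of $G_i$, there are links $(s_{i,v},x_\omega)$ and $(y_\omega,r_{i,w})$.
\end{enumerate}
Let $E_0$ be the number of links that are not shared. These cost $1$ each, and every shared link costs $B=\lceil2kE_0/\epsilon\rceil$. The direct links play the role of the padding arcs of~\cite{CLNV,LCLZ}.

\begin{lemma}\label{lm:net}
(a) Let $P_{i,1},\ldots,P_{i,n}$ be routes of $G_i$, for each $i$. There is a linear $n$-code that sends $\max_i|\{p:\omega\in P_{i,p}\}|$ symbols on the shared link $\omega$.

(b) Let $z_\omega$ be the rate of the shared link $\omega$ in any $n$-code. Then each $G_i$ has a unit flow $f_i\leq z$ from its origin to its terminus. If the code is linear, $nf_i$ can be chosen integral.
\end{lemma}
\begin{proof}
(a) Node $s_{i,v}$ sends the $p$-th symbol of its packet to $x_\omega$ if $P_{i,p}$ leaves $v$ by the arc $\omega$, and to $r_{i,v}$ if $P_{i,p}$ avoids $v$. It sends the whole packet on its direct links. Node $x_\omega$ pads its $k$ incoming strings with zeros and adds them. Node $y_\omega$ passes to the relay of client $i$ as many initial symbols as the $i$-th string had.

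Every relay $r_{i,v}$ thus receives one symbol for each $p$, and it forwards these $n$ symbols. Client $t_i$ knows all $W_{j,v}$ with $j\neq i$. It subtracts their contributions and obtains every symbol of every $W_{i,v}$.

(b) Let $U$ be a set of vertices of $G_i$ that contains the origin but not the terminus. Reveal all packets except $W_{i,v}$, $v\in U$. This determines the direct messages to $t_i$, and the message on each shared link whose arc in $G_i$ has its tail outside $U$. So, for $w\notin U$, the message of $r_{i,w}$ is a function of the messages on the shared links whose arcs leave $U$.

The remaining inputs of $t_i$ come from $|U|-1$ relays, each at rate at most $1$. As $t_i$ recovers $|U|$ unknown packets,
\[
|U|\leq|U|-1+\sum_{\omega\text{ leaves }U}z_\omega .
\]
The max-flow min-cut theorem now gives $f_i$. If the code is linear, the capacities $nz_\omega$ are integers, so $nf_i$ can be chosen integral.
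\end{proof}

By part (a), the network always has a linear $n$-code. Put $C_0=BL+E_0$. A code with $\sum_\omega z_\omega\leq L$ costs at most $C_0$.

For the flows of part (b), define
\[
O_{ij}=\sum_\omega\min\{f_i(\omega),f_j(\omega)\}.
\]
We have $\sum_\omega f_i(\omega)=L$. The maximum of $k$ nonnegative numbers is at least their sum minus the sum of their pairwise minima, so $\sum_\omega z_\omega\geq kL-\sum_{i<j}O_{ij}$. Suppose that
\begin{align}
O_{ij}\leq\epsilon L/k^2,\quad\forall i\neq j. \label{eq:goal}
\end{align}
Then the code costs at least $(k-\epsilon/2)BL$. By the choice of $B$, this exceeds $(k-\epsilon)C_0$.

\subsection{Hardness for Constant Packet Length}
\begin{proof}[Proof of Theorem~\ref{th:hard}(a)]
Apply Lemma~\ref{lm:paths} with $\delta=\epsilon^2k^{-4}q^{-kn}$, and build the network from $G_i=H_i$, so that $L=\ell$. In the \textsc{Yes} case, take all routes in Lemma~\ref{lm:net}(a) equal to $P$. This gives $\Cl_n\leq C_0$.

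In the \textsc{No} case, consider any $n$-code. If $\sum_\omega z_\omega>kL$, its cost exceeds $(k-\epsilon)C_0$, so assume otherwise. The message on a shared link is a function of only $k$ packets, which are uniform on $M=q^{kn}$ points. If the message is not constant, its least likely value has probability between $1/M$ and $1/2$. Its entropy is then at least the binary entropy of $1/M$, and hence at least $(\log M)/M$. Thus $z_\omega>0$ implies $z_\omega\geq k/M$, and at most $ML$ shared links have positive rate.

Each $f_i$ is a convex combination of routes, so $\sum_\omega f_i(\omega)f_j(\omega)\leq\delta L$ for $i\neq j$. By the Cauchy--Schwarz inequality,
\[
O_{ij}\leq\sum_{\omega:z_\omega>0}\sqrt{f_i(\omega)f_j(\omega)}\leq\sqrt{ML\cdot\delta L}=\frac{\epsilon L}{k^2}.
\]
So~\eqref{eq:goal} holds, and $C_n>(k-\epsilon)C_0$.

To obtain unit costs, replace each shared link by a path of $B$ links. The size remains polynomial. Entropy cannot increase along such a path, so $C_n$ and $\Cl_n$ do not change.
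\end{proof}

In the \emph{rooted directed Steiner connectivity problem}, the input is a digraph with arc costs, a root, $k$ terminals and an integer $h$. The task is to find a cheapest subgraph with $h$ arc-disjoint paths from the root to each terminal.\footnote{In~\cite{LCLZ} this problem is called $k$-DST. Their $k$ is our $h$, and their $|T|$ is our $k$.} Treating the terminals separately gives the ratio $k$.

\begin{corollary}
For every fixed $k\geq2$ and $\epsilon>0$, it is NP-hard to approximate the rooted directed Steiner connectivity problem with $k$ terminals within $k-\epsilon$, even in acyclic graphs with unit costs. Here $h$ is part of the input.
\end{corollary}
\begin{proof}
Use the unit cost network above, with $n=1$ and a fixed $q>k$. Add a root with one arc to each of the $N$ source nodes, and put $h=N$. A feasible subgraph contains all the new arcs. By Menger's theorem, a subgraph containing them is feasible exactly when the indicator vector of its other arcs satisfies~\eqref{eq:cut}.

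In the \textsc{Yes} case, the links used by the code give a solution with at most $C_0+N$ arcs. In the \textsc{No} case, every solution has more than $(k-\epsilon)C_0$ arcs, by Lemma~\ref{lm:known}(c). Since $N\leq E_0\leq\epsilon C_0/(2k)$, the ratio exceeds $k-2\epsilon$. As $\epsilon$ is arbitrary, the claim follows.
\end{proof}

\subsection{Hardness for Growing Packet Length}
We combine many copies of a hard instance by means of an expander. To share links, the clients will have to spread their $n$ symbols over many copies. This leaves only a bounded number of symbols in a typical copy.

\begin{proof}[Proof of Theorem~\ref{th:hard}(b)]
Put $\sigma=\epsilon/(4k^2)$, and take $H_1,\ldots,H_k$ from Lemma~\ref{lm:paths} with $\delta=\sigma^2$. For every square $n$, one can construct in time polynomial in $n$ a regular multigraph on $\{1,\ldots,n\}$ whose nontrivial normalized eigenvalues have absolute value at most $\sigma$, and whose degree $g$ depends only on $\sigma$. A power of the Margulis--Gabber--Galil graph has these properties~\cite{HLW}.

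Consider the walks $(v_1,\ldots,v_k)$ in this multigraph, counted with multiplicity. For each $i$ and $v$, exactly $d=g^{k-1}$ of them have $v_i=v$. Let $K_i$ consist of $n$ parallel paths of $d$ arcs, where the arcs of path $v$ are labeled, in any order, by the walks with $v_i=v$. Build the network from $G_i=K_i\otimes H_i$, so that $L=d\ell$.

The network has at most $ns$ links, where $s$ is polynomial in the size of the graphs $H_i$ and does not depend on $n$. Choose the least square $n$ with $ns\leq n^{1/\beta}$, and add an isolated path of relays to bring the number of links to $\lfloor n^{1/\beta}\rfloor$. The added links carry no information and are not counted in $E_0$. The reduction takes polynomial time.

In the \textsc{Yes} case, let $P_{i,v}$ follow path $v$ of $K_i$, and use the common route $P$ in each copy of $H_i$. For every $i$, these $n$ routes cover the same $nL$ labels, once each. By Lemma~\ref{lm:net}(a), $\Cl_n\leq C_0$.

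In the \textsc{No} case, take a linear $n$-code and its flows $f_i$. Each $nf_i$ is a sum of $n$ routes. Let $a_i(v)$ be the number of them that follow path $v$ of $K_i$. The average of $a_i$ over the vertices is $1$.

Fix $i\neq j$ and a walk, and write $a=a_i(v_i)$ and $b=a_j(v_j)$. On the labels belonging to this walk, $nf_i$ is a sum of $a$ routes of $H_i$, and $nf_j$ is a sum of $b$ routes of $H_j$. The minimum of two nonnegative integers is at most their product. So the sum of $\min\{nf_i,nf_j\}$ over these labels is at most $\ell\min\{a,b,\delta ab\}$. Summing over the $nd$ walks and dividing by $n$, we get
\begin{align}
O_{ij}\leq L\cdot\Ex\min\{a,b,\delta ab\}, \label{eq:exp}
\end{align}
where the expectation is over a uniformly random walk.

If $\min\{a,b\}\leq1/\sigma$, then $\delta ab\leq\sigma(a+b)$. Such walks contribute at most $2\sigma$ to the expectation. For the other walks, let $\phi_i(v)=\sqrt{a_i(v)}$ if $a_i(v)>1/\sigma$, and $\phi_i(v)=0$ otherwise. On these walks $\min\{a,b\}\leq\phi_i(v_i)\phi_j(v_j)$. Moreover, $\Ex\phi_i\leq\sqrt{\sigma}$ and $\Ex\phi_i^2\leq1$. The eigenvalue bound gives
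\[
\Ex\,\phi_i(v_i)\phi_j(v_j)\leq\Ex\phi_i\,\Ex\phi_j+\sigma\sqrt{\Ex\phi_i^2\,\Ex\phi_j^2}\leq2\sigma .
\]
By~\eqref{eq:exp}, $O_{ij}\leq4\sigma L$, which is~\eqref{eq:goal}. Hence $\Cl_n>(k-\epsilon)C_0$.
\end{proof}

\section{Conclusion}
We studied how packet length affects zero-error minimum cost multicast of linear sources over links with integer capacities. With one client it has no effect. With two, the optimal cost may require exponentially long packets, although for $q>k$ optimal encoders can still be described in polynomial time. When the length is prescribed and $q>k$, linear codes have a threshold near $n=|\mcl{E}|$. The ratio $1+\epsilon$ is achievable once $n\geq|\mcl{E}|/\epsilon$, while for $n=\Theta(|\mcl{E}|^\beta)$, with rational $0<\beta<1$, even the ratio $k-\epsilon$ is NP-hard. For nonlinear codes charged by entropy, we proved this hardness only for constant $n$, and their threshold remains open. It is also open whether the decoders of an exactly optimal code can be made as compact as its encoders.

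\end{document}
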